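# NEAR-OPTIMAL SAMPLE COMPLEXITY FOR PAC SUBMODULAR MAXIMIZATION FROM PERSISTENT NOISY VALUES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

What does it cost to choose a good set when each set can be scored only once, and the score is noisy? We consider monotone submodular maximization with $n$ items and budget $k$. A query returns the value of a set plus mean-zero noise of variance at most one, independent across sets. The noise may be *persistent*, so that repeating a query returns the same answer. For $\varepsilon\le1$ and $C\log^2(n/(\varepsilon\delta))\le k\le n/2$, with $C$ an absolute constant, we find a set of value at least $(1-1/e)\mathrm{OPT}_k-\varepsilon$ with probability $1-\delta$. The algorithm runs in polynomial time, makes $\widetilde O(nk/\varepsilon^2)$ queries to sets of size at most $2k$, and needs no bound on function values. With fresh noise, the same query bound holds for every $k$. It is a factor $k$ below the optimal cost under marginal feedback. We prove a lower bound of $\Omega(nk/\varepsilon^2)$ for Gaussian noise, $k\le n/8$ and $\delta\le0.05$, allowing fresh queries of any size. Additive functions need only $\widetilde O(n+k^2/\varepsilon^2)$ such queries, so diminishing returns have a polynomial worst-case cost under value feedback.

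## 1 INTRODUCTION

Submodular objectives are often measured by scoring a whole set, such as a summary or a sensor placement. Two noise models describe such scores. With *fresh* noise, a score can be repeated and averaged (Singla et al., 2016). With *persistent* noise, each set has one corrupted score that never changes (Hassidim & Singer, 2017).

Let $f$ be normalized, monotone and submodular, and put $V=\max_{|S|\le k}f(S)$ and $\rho=1-1/e$. The coefficient $\rho$ is the best constant attainable with polynomially many exact queries (Nemhauser & Wolsey, 1978). Following Anonymous (2026), we ask for a set $\widehat S$ of size at most $k$ with

$$\mathbb P\{f(\widehat S)\ge\rho V-\varepsilon\}\ge1-\delta \tag{1}$$

for every $f$, however large its values. That work shows that $\widetilde\Theta(nk^2/\varepsilon^2)$ fresh observations of *marginal gains* are necessary and sufficient for $k\le n/8$ and small fixed $\delta$. Additive functions are already worst-case instances there.

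Neither conclusion settles the value oracle. A score carries information about many items, so the marginal lower bound does not apply. Exploiting this is difficult, because items tested together interact and their random contributions grow with $V$. Persistent noise adds a second difficulty. The usual remedy averages over perturbed sets and gives up a small fraction of $V$. When $V$ is unbounded, any loss in the coefficient violates (1).

**The minimax cost of noisy values.** We show that (1) costs $\widetilde\Theta(nk/\varepsilon^2)$ value queries under fresh Gaussian noise, for $k\le n/8$, $\varepsilon\le1$ and $\delta\le0.05$. Once $k$ exceeds a squared logarithm, the cost under persistent noise is the same up to logarithmic factors. The upper bound assumes only bounded variance. Table 1 gives the comparison.

Table 1: Guarantees from a noisy value oracle.

| Method | Noise | Output | Queries |
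|---|---|---|---|
| Greedy with repetition | Fresh | $\rho V-\varepsilon$ | $\widetilde O(nk^3/\varepsilon^2)$ |
| Anonymous (2026), two values per marginal | Fresh, sub-Gaussian | $\rho V-\varepsilon$ | $\widetilde O(nk^2/\varepsilon^2)$ |
| Smoothing methods (Section 6) | Persistent, multiplicative | $(\rho-\zeta)V$ | Polynomial |
| **Theorem 1**† | **Fresh or persistent** | $\rho V-\varepsilon$ | $\widetilde O(nk/\varepsilon^2)$ |
| **Theorem 2**‡ | Fresh or persistent, Gaussian | $\rho V-\varepsilon$ | $\Omega(nk/\varepsilon^2)$ |

†For $C\log^2(n/(\varepsilon\delta))\le k\le n/2$. Corollary 8 covers all $k$ under fresh noise. ‡For $k\le n/8$ and $\delta\le0.05$. The notation $\widetilde O$ hides powers of $\log(n/(\varepsilon\delta))$.

**Pooled tests at random precision.** The algorithm tests small random pools of items, usually at low precision, and so overlooks many acceptable items. However, accepting an optimal item either gains substantial value or pushes that item's remaining marginal well below the threshold. In the second case, the other optimal items must exceed the threshold by more, and they become easier to detect. This feedback saves the factor $k$.

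**Smoothing without losing the coefficient.** To avoid repeated queries, we keep part of the solution itself random. At the end, three averages over neighboring sets give a lower bound on the value of each candidate output. Apart from the additive tolerance, both steps lose only a small constant times $V/k$. The finite-$k$ surplus of greedy covers this loss.

## 2 MODEL AND SAMPLE-COMPLEXITY RESULTS

Throughout, $f:2^{[n]}\to\mathbb R_{\ge0}$ is monotone and submodular with $f(\varnothing)=0$. Write $\Delta_f(S,i)=f(S\cup\{i\})-f(S)$, which is zero for $i\in S$. A query to $S$ returns

$$Y(S)=f(S)+Z_S,\qquad \mathbb EZ_S=0,\qquad \mathbb EZ_S^2\le1. \tag{2}$$

The law of $Z_S$ is unknown and may depend on $S$. Under persistent noise, the variables $Z_S$ are independent and drawn once. Under fresh noise, every query receives a new independent copy. An algorithm knows only $n,k,\varepsilon,\delta$. It is *correct* if, for every $f$, it halts almost surely, outputs at most $k$ items and satisfies (1). Logarithms are natural.

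**Theorem 1 (Uniform upper bound).** *There are absolute constants $C_0,C_1$ with the following property. Let $0<\varepsilon\le1$, $0<\delta\le1/2$ and $\ell=\lceil C_0\log(n/(\varepsilon\delta))\rceil$, and suppose $C_1\ell^2\le k\le n/2$. Under fresh or persistent noise, Algorithm 2 returns a set $\widehat S$ of size at most $k$ with*

$$\mathbb P\Big\{f(\widehat S)\ge\Big(\rho+\frac1{10k}\Big)V-\varepsilon\Big\}\ge1-\delta.$$

*It makes $O(nk\varepsilon^{-2}\ell^7)$ queries on every run, all to sets of size at most $2k$. Its running time is polynomial in $n$, $1/\varepsilon$ and $\ell$.*

**Theorem 2 (Lower bound for arbitrary value queries).** *Let $\varepsilon>0$, $0<\delta\le0.05$ and $1\le k\le n/8$. Under fresh or persistent $N(0,1)$ noise, every correct algorithm makes at least $nk/(2500\varepsilon^2)$ queries in expectation on some instance. Query sizes and computation are unrestricted.*

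Persistent noise requires some lower bound on $k$. Section 5 shows that no correct algorithm exists when the bound of Theorem 2 exceeds $n^{4k}$. We have not optimized constants or logarithmic powers.

## 3 POOLED TESTS BEHIND A RANDOM MASK

Fix $\gamma=10^{-6}$ and $C_1=4000/\gamma$.

**Estimates.** An *estimate with parameter $b$* is the median of $6\ell+1$ averages, each of $4\lceil b\rceil$ independent samples. Suppose one sample has variance $\sigma^2$. By Chebyshev's and Hoeffding's inequalities, the error exceeds $\sigma/\sqrt b$ with probability at most $2^{-\ell}$. A *standard estimate* has parameter
$$b_0=8\gamma^{-2}\ell^4(k+\varepsilon^{-2}).$$
A sample uses one query or the difference of two. If the two sets coincide, the difference is recorded as zero without querying, although we still charge for it.

**Masks.** A *mask* $H$ is a random subset of a fixed support, with no outcome of probability above $2^{-\ell}$. Let $N$ be the complement of the support. The smoothed function
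$$h(S)=\mathbb Ef(S\cup H),\qquad S\subseteq N,$$
is monotone and submodular. We sample $h(S)$ by $Y(S\cup H)$, and $\Delta_h(S,i)$ by $Y(S\cup H\cup\{i\})-Y(S\cup H)$. Each sample draws a new $H$. A *greedy step* takes a standard estimate of the marginal of every unselected item of $N$ and adds an item with the largest estimate.

**Fractional solutions.** For a mask of fixed size $r$, put
$$k_1=k-r-2\ell,\qquad K=k_1+\lfloor k_1/40\rfloor,\qquad p=k_1/K,\qquad q=1-p/k.$$
We will have $r\le21\ell$, so $1/50\le1-p\le1/41$ and $r+K\le2k$.

For a multiset $C$ on $N$, let $R_C$ be the set obtained by keeping each copy independently with probability $p$. Define
$$F(C)=\mathbb Eh(R_C),\qquad d(C,i)=\mathbb E\Delta_h(R_C,i).$$
We sample $F(C)$ by $Y(H\cup R_C)$. The quantity $d(C,i)$ is nonincreasing in $C$, and

$$F(C+i)=F(C)+p\,d(C,i),\qquad d(C+i,i)=(1-p)\,d(C,i). \tag{3}$$

Algorithm 1 builds a multiset from a guess $v$ of the optimum. It uses an error scale $s$ and a singleton bound $\bar a$, both computed by Algorithm 2. In each of its samples, $X=H\cup R_C$ is drawn anew, and $Q,Q'$ are new independent copies of $R_U$.

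---
**Algorithm 1** Grow$(v)$

1. Set $\lambda=v/k$, $g=\lceil s/\lambda\rceil$ and $C=\varnothing$. Maintain a standard estimate $\widehat F$ of $F(C)$, clipped below at zero and renewed only when $C$ changes.
2. While $|C|\le K-g$ and $\widehat F<3v/4$, perform a *round*:
   - Set $\tau=(v-\widehat F)/k$. Draw a uniform $g$-subset $U\subseteq N$ and an independent uniform $\omega\in[0,1]$. Set $\alpha=\max\{s/k,\lambda\sqrt\omega\}$.
   - Estimate $G=F(C+U)-F(C)$ from samples $Y(X\cup Q)-Y(X)$, with parameter $16(2+g^2\bar a\lambda)/(g\lambda)^2$. If $\widehat G\ge2g\lambda$, set $D=U$.
   - Otherwise estimate every $d_i=d(C+(U\setminus\{i\}),i)$, $i\in U$, from the samples
     $$\big(Y(X\cup Q)-Y(X\cup Q')\big)\,\frac{\mathbf 1\{i\in Q\}-p}{p(1-p)},$$
     with parameter $10^4(2+6\bar ag\lambda)/\alpha^2$. All items of $U$ share these queries. Set $D=\{i\in U:\widehat d_i\ge\tau+\alpha/2\}$.
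   - Replace $C$ by $C+D$.
3. Return $C$.

---
**Algorithm 2** Selection from noisy values

1. *Start.* Fix any set $P$ of $\ell$ items. Let $H_0$ be a uniform subset of $P$, with smoothed function $h_0$. Take $21\ell$ greedy steps for $h_0$, obtaining a set $B$. Take a standard estimate $\widehat A$ of $A=h_0(B)$, and set
$$s=2\gamma(\varepsilon+3\widehat A/\ell),\qquad \bar a=\ell s/\gamma.$$
2. Split $B$ into $\ell$ groups of 21. The mask $H_1$, with support $B$, omits one uniform item from each group, independently. The mask $H_2=H_1\cup P$ has support $B\cup P$. For each of these two masks:
   - *Search.* Bisect $[0,2^{\lceil\log_2(k/\gamma)\rceil}s]$ until the interval has length $s$. At midpoint $v$, make $\ell$ attempts to run Grow$(v)$, each with the query cap of Lemma 6. Keep the upper half if some attempt returns, and the lower half otherwise. Let $C$ be the multiset returned at the final lower endpoint.
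   - *Round.* Pad $C$ to $K$ copies from $N$. Form $\lceil k\ell/\gamma\rceil$ sets, each by choosing $k_1$ of these copies uniformly. Let $I$ be the one with the largest standard estimate of $h$.
   - *Finish.* From $I$, take $3\ell$ greedy steps for $h$, giving consecutive blocks $B_1,B_2,B_3$ of size $\ell$. Draw $\lceil k\ell/\gamma\rceil$ outcomes of the mask. Each gives a candidate $J=H\cup I\cup B_1\cup B_2$. Score it by three standard estimates, one for each term of
   $$L(J)=\mathbb Ef(J\setminus Q_2)+\mathbb Ef(J\cup Q_3)-\mathbb Ef\big((J\setminus Q_2)\cup Q_3\big). \tag{4}$$
   Here $J$ is fixed, and $Q_2\subseteq B_2$ and $Q_3\subseteq B_3$ are independent uniform subsets.
3. Return the candidate with the highest score.

---

If an instruction is undefined, for example because $s\le0$ or no attempt returns, the algorithm outputs $\varnothing$. Every candidate has size at most $r+k_1+2\ell=k$. Every queried set has size at most $2k$, and hence value at most $2V$.

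## 4 CONTROLLING COST AND LOSS ALONG THE TRAJECTORY

Fix an optimal $k$-set $S^*$ and write
$$u=V/k,\qquad a=\max_if(\{i\}),\qquad s_*=\gamma(\varepsilon+u+a/\ell).$$
Then $u\le a\le V$. We assume $V\ge\varepsilon$, since otherwise every output meets the target.

We use the following consequence of telescoping along a fixed order. If a random $Q\subseteq W$ contains each item of $W$ with probability at least $t$, then

$$\mathbb Ef(S\cup Q)-f(S)\ge t\,[f(S\cup W)-f(S)]. \tag{5}$$

**Proof mechanism.** All errors together are a constant multiple of $s$. They are covered by $\varepsilon$, the finite-$k$ surplus and the value of the mask. Up to logarithmic factors, the pooled tests cost
$$\underbrace{\frac{nv}{gs}}_{\text{rounds}}\cdot\underbrace{\frac{1+\bar ag\lambda}{\lambda^2}}_{\text{queries per round}}\ \le\ nk\Big(\underbrace{\frac1{s^2}}_{\text{oracle noise}}+\underbrace{\frac{\bar a}{s}}_{\text{pool variance}}\Big).$$
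Since $s\ge\gamma\varepsilon$ and $\bar a/s=\ell/\gamma$, the scale of $f$ disappears.

### 4.1 ESTIMATION WITHOUT REPEATED QUERIES

We analyze fresh noise until Section 4.5.

**Lemma 3 (Accuracy).** *Conditionally on the past, each estimate obeys the corresponding bound below except with probability $2^{-\ell}$.*

1. *A standard estimate has error at most $s_*/(2\ell)$.*
2. *If $a\le\bar a$, then $|\widehat G-G|\le\frac14\max\{g\lambda,G\}$.*
3. *If $a\le\bar a$ and $G\le3g\lambda$, then $|\widehat d_i-d_i|\le\alpha/2$.*

*Proof.* Let $\Lambda$ be a function of independent inputs, and let $\Lambda_j$ be any function that ignores input $j$. The Efron–Stein inequality gives $\operatorname{Var}\Lambda\le\sum_j\mathbb E(\Lambda-\Lambda_j)^2$ (Boucheron et al., 2013).

For part 1, consider $f(H\cup R_C)$. Restoring the omitted item of one group changes it by at most $a$. Deleting one copy also changes it by at most $a$, and by submodularity these deletion losses sum to at most $2V$. Its variance is therefore at most $\ell a^2+2aV$. A marginal lies in $[0,a]$. The other sampled values depend on at most $2\ell$ inputs, each with effect at most $a$. Including noise, every standard sample has variance at most $2+3\ell kau$, and
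$$\frac{2+3\ell kau}{b_0}\le\frac{\gamma^2(\varepsilon^2+4au/\ell)}{4\ell^2}\le\frac{s_*^2}{4\ell^2}.$$

For part 2, the noiseless sample lies in $[0,ga]$ and has mean $G$. The noisy sample thus has variance at most $2+g\bar aG$. Dividing by the parameter gives at most $\frac1{16}(g\lambda)^2\max\{1,G/(g\lambda)\}$.

For part 3, conditioning on all variables except $\mathbf 1\{i\in Q\}$ shows that the sample has mean $d_i$. Given $X$, the deletion argument yields
$$\operatorname{Var}f(X\cup Q)\le a\,\mathbb E[f(X\cup Q)-f(X)].$$
The observed difference therefore has second moment at most $2+2aG$. Its multiplier has absolute value at most 50. The variance is at most $2500(2+6\bar ag\lambda)$, as required. □

From now on we study the *corrected run*, in which any estimate violating its bound is replaced by the true value. This does not change the conditional laws of pools and precisions. In the corrected run, every greedy step is within $s_*/\ell$ of the best available marginal. Lemma 4 shows that $a\le\bar a$. Part 2 then gives

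$$\widehat G\ge2g\lambda\ \Rightarrow\ G\ge g\lambda,\qquad \widehat G<2g\lambda\ \Rightarrow\ G\le3g\lambda. \tag{6}$$

Thus the hypotheses of part 3 hold whenever it is used.

### 4.2 THE MASK PAYS FOR ITS OWN SLOTS

Items in the support of a mask cannot be selected later. To measure the resulting loss for $H\in\{H_1,H_2\}$, put
$$\beta_i=\mathbb E\Delta_f(H,i),\qquad \kappa=\sum_{i\in B}(\beta_i-u/21)_+,\qquad V'=V-\kappa.$$
Let $x=h(\varnothing)-ru$ be the value of the mask in excess of $u$ per slot.

**Lemma 4 (Scale and mask value).**

1. *We have $s_*\le s\le12\gamma(\varepsilon+A/\ell)$. In particular, $a\le\bar a$ and $\gamma u\le s\le24\gamma V$.*
2. *For both masks, $V'\ge0.95V$. For all $S\subseteq N$ and $\tau\ge u/21$,*
$$\sum_{i\in S^*\cap N}\big(\Delta_h(S,i)-\tau\big)\ge V'-h(S)-k\tau. \tag{7}$$
3. *If $A\le100\ell u$, then $H_1$ has $x\ge20\kappa-21s$. Otherwise $H_2$ has $x/e-\kappa\ge A/5$.*

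*Proof.* By (5), $A\le f(P\cup B)\le2A$. Also $A\le V$. At a greedy prefix $S\subseteq B$, the $h_0$-marginals of the available optimal items sum to at least $V-f(S\cup P)\ge V-2A$. Every initial greedy step therefore gains at least
$$u'=u-2A/k-s_*/\ell.$$

*Part 1.* Summing these gains gives $A\ge21\ell u'$. Since $42\ell/k\le1/20$, this implies $A\ge20\ell u-20s_*$. The best singleton either lies in $P$ or is available at the first step, so $A\ge a/2-s_*$. Hence
$$3\widehat A/\ell\ge u+a/\ell-24s_*,$$
and $s\ge(2-48\gamma)s_*\ge s_*$. In the other direction, $s\le6\gamma(\varepsilon+A/\ell)+3\gamma s_*$, and $3\gamma s_*\le s/2$.

*Part 2.* Fix $i\in B$ and the choices in all other groups. If $i\in H$, then $H\setminus\{i\}$ is contained in the outcome that omits $i$. Therefore

$$\mathbb E[\Delta_f(H\setminus\{i\},i)\mid i\in H]\ge\mathbb E[\Delta_f(H,i)\mid i\notin H]=21\beta_i. \tag{8}$$

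Deletion losses sum to at most $f(H)$, so $h(\varnothing)\ge20\sum_{i\in B}\beta_i\ge20\kappa$. As $h(\varnothing)\le V$, we obtain $V'\ge0.95V$.

Submodularity gives $V-h(S)\le\sum_{i\in S^*}\mathbb E\Delta_f(S\cup H,i)$. An item of $B$ contributes at most $\tau+(\beta_i-u/21)_+$. Under $H_2$, items of $P$ contribute zero. This proves (7).

*Part 3.* Telescope $f(H_1)$ in the greedy order of $B$. The increment of an included item $i$ is at least $u'$, and also at least $\Delta_f(H_1\setminus\{i\},i)$. By (8) and $u'\le u$,
$$h(\varnothing)\ge\frac{20}{21}\sum_{i\in B}\max\{u',21\beta_i\}\ge20\ell u'+20\kappa.$$
Here $r=20\ell$, so $x\ge20\kappa-40\ell A/k-20s$. If $A\le100\ell u$, then $40\ell A/k\le\gamma u\le s$.

Suppose instead that $A>100\ell u$. For $H_2$, (5) gives $h(\varnothing)\ge20A/21$, while $ru<0.21A$. Thus $x\ge0.77h(\varnothing)$, and
$$x/e-\kappa\ge(0.28-0.05)h(\varnothing)\ge A/5.\qquad\square$$

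### 4.3 ACCEPTED OPTIMAL ITEMS MAKE THE OTHERS EASIER TO FIND

Fix either mask. For $v\ge V/3$, Lemma 4 gives $s\le72\gamma v$. Hence $g\le K\le|N|$, and every round has
$$\lambda/4\le\tau\le\lambda,\qquad \tau\ge u/21,\qquad s/k\le\alpha\le\lambda.$$

Let $\Gamma=F(C+D)-F(C)$ be the gain of a round. Adding the items of $D$ one at a time shows that $\Gamma\ge p\sum_{i\in D}d_i$. If the pool is taken whole, (6) gives $\Gamma\ge g\lambda$. Otherwise every accepted item has $d_i\ge\tau$. In both cases,

$$\Gamma\ge p\max\Big\{\tau|D|,\ \sum_{i\in D}d_i\Big\},\qquad\text{and every }i\in U\text{ with }d_i\ge\tau+\alpha\text{ lies in }D. \tag{9}$$

Define the increasing, 1-Lipschitz function
$$\Phi(v)=\min\{3v/4,\ v-(v-h(\varnothing))q^K\}.$$

**Lemma 5 (Value on return).** *If $v\ge V/3$ and Grow$(v)$ returns $C$, then $|C|\le K$ and $F(C)\ge\Phi(v)-2s$.*

*Proof.* The size bound follows from the loop condition. If $\widehat F\ge3v/4$ at the end, the value bound is immediate.

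Otherwise $|C|\ge K-g+1$. At the start of every round, the gap $v-s-F(C)$ is positive and at most $k\tau$. By (9), the round multiplies this gap by at most $1-p|D|/k\le q^{|D|}$. The final gap is therefore at most
$$(v-h(\varnothing))q^{K-g+1}\le(v-h(\varnothing))q^K+(g-1)\lambda.$$
Finally, $(g-1)\lambda\le s$. □

**Lemma 6 (Cost of returning).** *There is an absolute constant $C_2$ such that, whenever $V/3\le v\le V'-10s$, Grow$(v)$ returns within $C_2nk\varepsilon^{-2}\ell^5$ queries with probability at least $1/2$.*

*Proof.* For $i\in S^*\cap N$, define its average pooled marginal at the current $C$ by
$$\bar d_i=\mathbb E_U[d_i\mid i\in U].$$
Call $i$ *spent* if $\bar d_i\le\lambda/8$, *heavy* if $\bar d_i>4\lambda$, and *light* otherwise. As $C$ grows, $\bar d_i$ does not increase, so spent items stay spent. By (3) and $1-p\le1/41$, a light item becomes spent when it is accepted.

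Let $M$ be the number of spent items and put $z=s+\lambda M$. Until the summation over rounds, expectations are conditional on the history at the start of one round.

*Total excess of the unspent items.* If $g=1$, then $\bar d_i=d(C,i)$. Averaging (7) over $S=R_C$ gives
$$\sum_{i\in S^*\cap N}(\bar d_i-\tau)\ge V'-F(C)-k\tau\ge V'-v-s\ge9s.$$

Suppose $g\ge2$. A uniform $g$-subset of $N$ can be coupled to contain a uniform $(g-1)$-subset of $N\setminus\{i\}$. Hence $\bar d_i\ge\mathbb E_U\,d(C+U,i)$. Averaging (7) over $S=R_{C+U}$ now bounds the same sum below by $9s-\mathbb EG$. By (6), $G\le3g\lambda+\Gamma$, and $g\ge2$ implies $g\lambda\le2s$.

In both cases the sum is at least $3s-\mathbb E\Gamma$. Each spent item contributes at most $-\lambda/8$ to it. Consequently,

$$\sum_{i\text{ unspent}}(\bar d_i-\tau-s/k)_+\ \ge\ 2s+\lambda M/8-\mathbb E\Gamma\ \ge\ z/8-\mathbb E\Gamma. \tag{10}$$

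*Excess produces progress.* Give each unspent item the credit
$$c_i=\mathbf 1\{i\in D\}\Big(\frac{d_i}{v}+\mathbf 1\{i\text{ is light}\}\frac{\lambda}{z}\Big).$$
We claim that

$$\mathbb E[c_i\mid i\in U]\ge\frac{s}{2vz}\,(\bar d_i-\tau-s/k)_+. \tag{11}$$

Let $i$ be light, fix $U\ni i$, and put $y=d_i-\tau$.

- If $s/k\le y\le\lambda$, then by (9) the item is accepted with probability at least $\mathbb P\{\alpha\le y\}=y^2/\lambda^2\ge sy/(v\lambda)$. Its expected credit is at least $sy/(vz)$.
- If $y>\lambda$, it is accepted surely. Its credit is at least $d_i/v\ge sy/(vz)$, because $z\ge s$.

For every $y$, the expected credit is thus at least $s(y-s/k)_+/(vz)$. Jensen's inequality gives (11).

Let $i$ be heavy. It is accepted whenever $d_i\ge2\lambda$. Its expected credit is at least $(\bar d_i-2\lambda)/v\ge\bar d_i/(2v)$, which also implies (11).

Let $m$ count the light items accepted in this round. By (9), $\sum_ic_i\le\Gamma/(pv)+\lambda m/z$. Each item of $N$ enters the pool with probability at least $g/n$. Combining (10) and (11), and using $s\le z$ and $g\le n$, we obtain
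$$\mathbb E\Big[\frac{\Gamma}{pv}+\frac{\lambda m}{z}\Big]\ge\frac gn\cdot\frac{s}{2vz}\Big(\frac z8-\mathbb E\Gamma\Big)\ge\frac{gs}{16nv}-\frac{\mathbb E\Gamma}{2v}.$$
Therefore

$$\mathbb E\Big[\frac{2\Gamma}{v}+\frac{\lambda m}{z}\Big]\ge\frac{gs}{16nv}. \tag{12}$$

*Summation over rounds.* On every path, $\sum2\Gamma/v\le4V/v\le12$. Since $\lambda\le u\le s/\gamma$, we have $\lambda m/z\le g\lambda/s\le1+1/\gamma$. A round thus raises $\log z$ by at least
$$\log(1+\lambda m/z)\ge\frac\gamma2\cdot\frac{\lambda m}z.$$
Because $s\le z\le s+v\le s(1+k/\gamma)$, it follows that $\sum\lambda m/z=O(\log k)$ on every path. Summing (12) bounds the expected number of rounds by $O(nv\log k/(gs))$.

*Queries.* Direct integration gives $\mathbb E\alpha^{-2}=\lambda^{-2}(1+2\log(v/s))$. The pooled tests of one round therefore have expected cost $O(\ell^2(1+\bar ag\lambda)/\lambda^2)$. Ceilings are absorbed because $\bar a\ge\lambda$. Using $g\lambda\ge s\ge\gamma\varepsilon$, their total expected cost is
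$$O\big(\ell^3nk(s^{-2}+\bar a/s)\big)=O(nk\varepsilon^{-2}\ell^4).$$
The at most $K+1$ estimates of $F$ cost $O(k\ell b_0)=O(nk\varepsilon^{-2}\ell^5)$. Markov's inequality completes the proof. □

### 4.4 CERTIFYING A SET FROM ITS NEIGHBORS

We first follow the search and rounding steps. The upper endpoint of the search starts at or above $V$. While it exceeds $V'-10s$, the midpoint is at least $V/3$. By Lemma 6, such a midpoint that is also at most $V'-10s$ is rejected with probability at most $2^{-\ell}$. Barring these $O(\log k)$ events, the upper endpoint stays above $V'-10s$. The final lower endpoint then exceeds $V'-11s$, and Lemma 5 gives
$$F(C)\ge\Phi(V')-13s.$$

Padding cannot decrease $F$. The expected value of $h$ on $j$ uniformly chosen copies is concave in $j$. Since $pK=k_1$, Jensen's inequality shows that each rounded set has expected $h$-value at least $F(C)$. Its $h$-value is always at most $V$.

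Any random variable $\Lambda\in[0,V]$ satisfies

$$\mathbb P\{\Lambda\ge\mathbb E\Lambda-s\}\ge s/V\ge\gamma/k. \tag{13}$$

Except with probability $e^{-\ell}$, one of the rounded sets therefore has value at least $F(C)-s$. Allowing for estimation error,

$$h(I)\ge\Phi(V')-15s. \tag{14}$$

It remains to fix the mask. Persistent noise prevents us from estimating $f(J)$ directly, and the statistic (4) takes its place.

**Lemma 7 (A nearly lossless certificate).** *Every candidate satisfies $0\le L(J)\le f(J)$. Moreover,*
$$\mathbb E_HL(J)\ge\min\Big\{\tfrac34V',\ V'-\big(1-\tfrac{2\ell}k\big)\big(V'-h(I)\big)\Big\}-3s.$$

*Proof.* Rewrite (4) as
$$L(J)=f(J)+\mathbb E[f(J\cup Q_3)-f(J)]-\mathbb E\big[f((J\setminus Q_2)\cup Q_3)-f(J\setminus Q_2)\big].$$
Submodularity gives $L(J)\le f(J)$. Monotonicity, applied to (4), gives $L(J)\ge0$.

Let $G_1,G_2,G_3$ be the successive gains in $h$ of the three blocks. Average the display over $H$. Its first term becomes $h(I)+G_1+G_2$. By (5), its second term is at least $G_3/2$. The subtracted term is at most
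$$\tfrac12\sum_{i\in B_3}\Delta_h(I\cup B_1,i)\le\tfrac12(G_1+s),$$
because every item of $B_3$ was available at each greedy step of $B_1$. Hence

$$\mathbb E_HL(J)\ge h(I)+\tfrac12G_1+G_2+\tfrac12G_3-\tfrac12s. \tag{15}$$

This proves the claim if $h(I)\ge3V'/4$. It also does so if $G_1+G_2+G_3\ge4\ell u$, since $u\ge(V'-h(I))/k$.

In the remaining case, put $\tau=(V'-h(I)-4\ell u)/k$, which is at least $u/21$. The right side of (7) is positive at each of the $3\ell$ steps. Some unselected item therefore has marginal above $\tau$, and the step gains at least $\tau-s/\ell$. Substituting in (15) and using $8\ell^2u/k\le s/2$ completes the proof. □

### 4.5 THE RESERVE COVERS ALL ERRORS

*Proof of Theorem 1.* By (13), except with probability $e^{-\ell}$ for each mask, some candidate has $L(J)\ge\mathbb E_HL(J)-s$. Every score has error at most $s/2$. Combining Lemma 7 with (14), the output satisfies, for either mask,

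$$f(\widehat S)\ge\min\Big\{\tfrac34V',\ V'-\big(1-\tfrac{2\ell}k\big)q^K\big(V'-h(\varnothing)\big)\Big\}-20s. \tag{16}$$

If the first term attains the minimum, then $f(\widehat S)\ge0.7V$, which suffices.

For the second term, use $\log(1-t)\le-t-t^2/2$ and $pk_1/(2k)\ge0.45$ to get
$$\big(1-\tfrac{2\ell}k\big)q^K\le\theta:=\exp\Big(-1+\frac{r-0.45}{k}\Big)\in[1/e,1/2].$$
Since $0\le V-h(\varnothing)=(1-r/k)V-x$,
$$\theta\,(V-h(\varnothing))\le e^{-1-0.45/k}V-\theta x\le V/e-0.16u-\theta x.$$
In this case (16) yields
$$f(\widehat S)-\rho V\ \ge\ \underbrace{0.16u}_{\text{finite-}k\text{ surplus}}+\underbrace{\theta x-\kappa}_{\text{mask}}-\underbrace{20s}_{\text{errors}}.$$

We choose the mask using Lemma 4.

- If $A\le100\ell u$, take $H_1$. The right side is at least $0.16u-31s$, and $s\le12\gamma(\varepsilon+100u)$.
- If $A>100\ell u$, take $H_2$. The right side is at least $0.16u+A/5-20s$, and $s\le12\gamma(\varepsilon+A)$.

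In both cases, $f(\widehat S)\ge\rho V+u/10-\varepsilon$.

*Query count.* There are $O(\ell\log k)$ capped attempts of Grow and $O(n\ell)$ further standard estimates. Every run thus makes at most $T=O(nk\varepsilon^{-2}\ell^7)$ queries. The computation between queries is polynomial.

*Removing the corrections.* There are at most $nT$ estimates. By Lemma 3, the actual and corrected runs agree except with probability $nT2^{-\ell}$.

*Persistent noise.* Every sample draws a new mask, or a new $Q_2$ or $Q_3$. This random part has support disjoint from the rest of the queried set. Given earlier samples, each new query therefore equals any specified set with probability at most $2^{-\ell}$. Two queries within one sample are distinct by convention. Under fresh noise, some set is thus queried twice with probability at most $T^22^{-\ell}$. The fresh and persistent oracles can be coupled to agree until the first repetition.

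The total failure probability is $O((T^2+nT)2^{-\ell})$. This is at most $\delta$ when $C_0$ is large enough. □

The theorem has consequences for two other standard settings.

**Corollary 8 (Fresh noise, every budget).** *Under fresh noise, for $1\le k\le n$, $0<\varepsilon\le1$ and $0<\delta\le1/2$, the target (1) is attainable with $\widetilde O(nk/\varepsilon^2)$ queries.*

*Proof.* Add $n$ dummy items with zero marginals, which the fresh oracle can simulate. If $k\ge C_1\ell^2$, apply Theorem 1. Otherwise run classical greedy (Nemhauser et al., 1978), estimating every marginal to within $\varepsilon/(2k)$. This loses at most $\varepsilon$ and costs $O(nk^3\varepsilon^{-2}\ell)=O(nk\varepsilon^{-2}\ell^5)$. □

**Corollary 9 (Persistent multiplicative noise).** *Let $Y(S)=\xi_Sf(S)$, where the persistent multipliers are independent, with mean one and variance at most a known $\sigma^2\ge1$. Let $0<\zeta\le1$, $0<\delta\le1/2$ and $C\log^2(n\sigma/(\zeta\delta))\le k\le n/2$, for a large absolute constant $C$. Up to powers of this logarithm, $O(nk\sigma^2/\zeta^2)$ queries give value at least $(\rho+\frac1{10k}-\zeta)V$ with probability $1-\delta$. In particular, $\zeta=1/(10k)$ gives the exact coefficient $\rho$ with $\widetilde O(nk^3\sigma^2)$ queries.*

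*Proof.* Assume $V>0$. Given $w\in[V,2V]$, divide all observations by $2\sigma w$. The noise then has variance at most one on sets of size at most $2k$. Theorem 1 with $\varepsilon=\zeta/(4\sigma)$ gives the claim.

To find $w$, let $\mu$ be the expected value of a uniform subset of $[n]$. By (5), $f([n])/2\le\mu\le f([n])$, so $V/2\le\mu\le nV$. The observed value of this subset has second moment at most $8\sigma^2\mu^2$. Hence $O(\sigma^2\ell)$ queries estimate $\mu$ within a factor of two. This leaves $O(\log n)$ dyadic guesses, one of which lies in $[V,2V]$.

Run Algorithm 2 for every guess, and return the candidate with the highest score in the original units. All runs use the same $b_0$, so all scores obey the error bound of the run with the right guess. The inequality $L(J)\le f(J)$ holds in every run, so (16) still applies. Increasing $C_0$ covers the additional failure and repetition events. □

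## 5 A LOWER BOUND FOR VALUE QUERIES

We adapt the comparison of neighboring supports used by Castro (2014) and Anonymous (2026). A truncation makes large queries uninformative.

*Proof of Theorem 2.* A fresh oracle simulates a persistent one by storing its answers, so it suffices to treat fresh noise. Put $\eta=4\varepsilon/k$ and
$$f_W(S)=\eta\min\{|S|+3|S\cap W|,\ 4k\},\qquad |W|\in\{k-1,k\}.$$
These functions are normalized, monotone and submodular.

For $|W|=k$ the optimum is $4k\eta$. Success then requires $|\widehat S\cap W|\ge(4\rho-5/4)k/3>0.426k$. A correct algorithm therefore has $\mathbb E_W|\widehat S\cap W|\ge2k/5$.

For $|W|=k-1$ and $i\notin W$, let
$$\pi_{W,i}=\mathbb P_W\{i\in\widehat S\},\qquad \pi'_{W,i}=\mathbb P_{W\cup\{i\}}\{i\in\widehat S\}.$$
Over all such pairs, the average of $\pi$ is at most $k/(n-k+1)\le1/7$. The average of $\pi'$ is at least $2/5$.

Let $T'$ count the queries of size less than $4k$, and let $T_i$ count those among them that contain $i$. The functions $f_W$ and $f_{W\cup\{i\}}$ differ only on queries counted by $T_i$, and there by at most $3\eta$.

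Treat each set as an arm. For an almost surely finite stopping time, Lemma 1 of Kaufmann et al. (2016) bounds the binary divergence of any output event by the sum over arms of expected query count times divergence. Together with Pinsker's inequality, it gives
$$\tfrac92\eta^2\,\mathbb E_WT_i\ge2(\pi_{W,i}-\pi'_{W,i})^2.$$
Sum over $i\notin W$, use $\sum_iT_i\le4kT'$, and average over $W$. By Jensen's inequality, the average $\overline T$ of $\mathbb E_WT'$ satisfies
$$18k\eta^2\,\overline T\ge2\cdot\frac{7n}8\Big(\frac25-\frac17\Big)^2.$$
Since $18k\eta^2=288\varepsilon^2/k$, we obtain $\overline T\ge nk/(2500\varepsilon^2)$. □

Under persistent noise, we may assume that no set is queried twice, so $T'\le n^{4k}$. In the range of Theorem 2, the target (1) is therefore unattainable if $nk/(2500\varepsilon^2)>n^{4k}$.

**Separation from additive functions.** Under Gaussian noise, a classical weighing design (Hotelling, 1944) solves the additive problem with $O(n+k^2\varepsilon^{-2}\log(n/\delta))$ queries.

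Let $2^t$ be the least power of two exceeding both $n$ and $32k^2\varepsilon^{-2}\log(2n/\delta)$. Assign distinct nonzero vectors $c_i\in\mathbb F_2^t$ to the items. For each $y\in\mathbb F_2^t$, query $S_y=\{i:\langle y,c_i\rangle=1\}$. Then
$$-2^{1-t}\sum_y(-1)^{\langle y,c_i\rangle}Y(S_y)$$
is Gaussian with mean $f(\{i\})$ and variance $2^{2-t}$. With probability $1-\delta$, all errors are at most $\varepsilon/(2k)$, and the $k$ largest estimates give value at least $V-\varepsilon$. If $t\le n$, choosing the $c_i$ to span makes all queries distinct, so persistent noise is covered too.

For example, take $k=\lfloor n^{1/3}\rfloor$ and $\varepsilon=n^{-1/6}$. Additive functions cost $\widetilde O(n)$ queries, whereas submodular functions cost $\widetilde\Theta(n^{5/3})$. The worst-case equality of the two classes under marginal feedback thus fails under value feedback.

## 6 RELATED GUARANTEES UNDER VALUE FEEDBACK

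**Fresh noise.** Singla et al. (2016) and Chen et al. (2025) allocate samples adaptively among individual marginals. The closest work is Anonymous (2026). We take from it the target (1) and the idea of paying for errors with an initial gain and the finite-$k$ surplus. Its aggregate certificate also trades sampling frequency against precision, for a fixed vector of singletons. Lemma 6 makes such a trade along a changing trajectory, with interacting items. The fact that selected optimal items strengthen the greedy inequality is classical (Conforti & Cornuéjols, 1984); we use it to bound the query count.

**Persistent noise.** Hassidim & Singer (2017) introduced this model and the method of averaging over subsets of a smoothing set. Huang et al. (2022) gave more efficient algorithms based on local search. Bhawalkar et al. (2025) gave a general reduction that also covers matroids and non-monotone objectives. Our masks descend from their smoothing sets.

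For growing $k$, those polynomial-time guarantees approach $\rho$ from below. To our knowledge, neither the exact coefficient nor a tight query order was known in this regime. Hassidim & Singer also treat budgets smaller than ours. Some randomness assumption on the errors is needed, since adversarial errors admit strong impossibility results (Horel & Singer, 2016).

**Fractional and bandit methods.** Grow combines continuous greedy (Calinescu et al., 2011) with threshold acceptance (Badanidiyuru & Vondrák, 2014). Its pooled estimator is a form of simultaneous perturbation (Spall, 1992). Submodular bandit algorithms also learn from set values (Tajdini et al., 2024; Nikolaou & Terzi, 2026). They bound regret for rewards in a known range and may repeat actions, so their guarantees do not give (1) uniformly in $V$ or under persistent noise.

**Discussion.** For $k\le n/8$, small fixed $\delta$ and Gaussian noise, values are cheaper than marginals by a factor $k$, up to logarithms. Above a polylogarithmic budget, the ability to repeat a query is worth at most logarithmic factors. We leave open the persistent cost at smaller budgets, the cost when queries must have size at most $k$, and the optimal dependence on $\zeta$ in Corollary 9.
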